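# A Constructive Theorem of the Alternative for Polynomial Systems with a Geometric Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** — A theorem of Golikov and Evtushenko expresses the normal (least-norm) solution of a linear system through the minimal residual of the alternative system. This theorem is extended to arbitrary finite systems of real polynomial equations and inequalities, without convexity, boundedness, or regularity assumptions. For a fixed system and each order $k$, one convex least-squares problem of dimension polynomial in $k$ gives a lower bound for the norms of the solutions. The bound grows at least geometrically if the system is inconsistent, and converges geometrically to the least norm otherwise. If the normal solution is unique, an explicit formula in the residual converges to it geometrically. For linear systems the formula is exact, and $k=0$ gives the original theorem. Consequently, the global minimum of a fixed polynomial on a fixed compact basic semialgebraic set is determined to within $\varepsilon$ by one convex problem of dimension polynomial in $\log(1/\varepsilon)$. Lasserre's hierarchy needs a power of $1/\varepsilon$ in the worst case. The estimates concern dimension, not bit complexity.

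## 1. INTRODUCTION

A constructive theorem of the alternative says which of two systems is solvable and also produces a solution. The main theorem of Golikov and Evtushenko [1, Theorem 3] is of this kind. For a pair of alternative linear systems, it obtains the normal solution of the consistent one by rescaling the minimal residual of the other. Earlier versions for inequalities appear in [2, Chapter 23] and [3]. For convex conic systems, exact alternatives [4]–[6] and a constructive Farkas lemma [7] are available. Here the theorem of [1] is extended to polynomial systems, whose solution sets may be nonconvex, unbounded, and singular.

With such a system we associate a sequence of conic systems of orders $k=0,1,\dots$, any solution of which proves that the original system is inconsistent. One minimization of the residual at order $k$ gives a number $\delta_k$ and, if this residual is nonzero, a point $x^{(k)}$. The main result is Theorem 2. For an inconsistent system, $\delta_k$ grows at least geometrically. For a consistent one, $\delta_k$ converges geometrically to the least norm of a solution, and $x^{(k)}$ converges geometrically to the normal solution if that solution is unique. The ratio of these progressions depends only on the numbers of variables and constraints and on the degrees.

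The standard convex approach to such problems is Lasserre's hierarchy [8], based on Putinar's theorem [9]. It assumes the Archimedean condition, an algebraic form of boundedness. Its first moments converge to the minimizer when the latter is unique [10], and it terminates under suitable regularity conditions [11]. Its general error estimate was improved in [12], and the worst-case order at degree $d$ is now known to be $(\log d)^4/d^2$ [13]; see also [14]. Power-law estimates for unbounded sets are given in [15]. Our problem of order $k$ has $k+1$ times as many matrix variables as Lasserre's relaxation of degree $4k$, and the matrices are of comparable order, but its error decreases geometrically. One can also bisect on the optimal value and search for Positivstellensatz refutations, in the spirit of [16, Section 7]. That requires an adaptive sequence of problems involving all products of the constraints. We use one minimization and no products.

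Section 3 shows that the formula is exact for linear systems and for convex quadratic systems that admit Lagrange multipliers. Section 4 finds the sharp order $2^{-k}$ of the error in $\delta_k^2$ for a class that includes all systems with at most one inequality. Section 5 treats projection and global minimization. The minimal residual can be doubly exponentially small in $k$, so no bound on running time is claimed.

Several ideas in the proofs are borrowed. Lemma 1 is a form of Moreau's decomposition [17]. High powers were used to remove denominators from positivity certificates in [18] and to perturb them in [19]. Representing a power by repeated squaring is standard, for scalars [20] and for matrices [21]. The reweighting of a functional by squares in Lemma 3 follows the idea of [22]. To our knowledge, the alternative system below and the geometric estimates for it are new.

## 2. BASIC THEOREMS

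Let $g_1,\dots,g_m$ be nonzero real polynomials in $x\in\mathbb R^n$, and let $g_0=1$. Consider the system

$$g_1(x)\ge0,\quad\dots,\quad g_m(x)\ge0. \tag{I}$$

An equation is written as two inequalities. Denote the solution set by $X$. If $X\ne\emptyset$, put $\delta=\min_{x\in X}\|x\|$; the points attaining this minimum are the *normal solutions*. We write
$$\theta(x)=1+\|x\|^2,\qquad \theta_*=1+\delta^2.$$

Let $P_j$ be the space of polynomials $p=\sum p_\alpha x^\alpha$ of degree at most $j$, with the Bombieri inner product
$$\langle p,q\rangle_j=\sum_\alpha \frac{\alpha!\,(j-|\alpha|)!}{j!}\,p_\alpha q_\alpha .$$
Evaluation at a point $\xi$ is represented by $(1+\xi^\top x)^j$ and has norm $\theta(\xi)^{j/2}$. Put $|p|=\sum|p_\alpha|$. Then $\|p\|_j\le|p|$ and $|pq|\le|p||q|$. By Lagrange's identity, $\|p\|_j^2\theta^j-p^2$ is a sum of squares. Hence

$$|p|^2\theta^j-p^2\ \text{ is a sum of squares for every } p\in P_j. \tag{1}$$

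Let $Q_j$ be the cone of sums of polynomials $g_iq^2$ of degree at most $j$, where $0\le i\le m$, and let $Q=\bigcup_jQ_j$. Let $Q_j^{(2)}$ be the cone of sums of $2\times2$ matrices $g_ivv^\top$ with entries of degree at most $j$, where $v$ is a pair of polynomials. These matrices are positive semidefinite on $X$.

Fix $\rho>0$ and an integer $k\ge0$, and put
$$d=\max\{1,4k\},\qquad K=k2^k.$$
The *alternative system of order $k$* has the unknowns
$$a_0\in Q_d,\qquad \begin{bmatrix}a_j&b_j\\ b_j&c_j\end{bmatrix}\in Q^{(2)}_{2k},\quad 1\le j\le k.$$
With $b_{k+1}=0$, it consists of the polynomial identities

$$w_0:=\rho+\sum_{j=0}^ka_j+2\theta^kb_1=0,\qquad w_j:=c_j+2b_{j+1}=0,\quad 1\le j\le k. \tag*{(II)$_k$}$$

Its meaning is seen from the relation

$$w_0+\sum_{j=1}^kw_j\theta^{k2^j}=\rho+a_0+\sum_{j=1}^k\bigl(a_j+2b_j\theta^{k2^{j-1}}+c_j\theta^{k2^j}\bigr)\in\rho+Q, \tag{2}$$

whose right-hand side is at least $\rho$ on $X$.

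We describe the unknowns by their Gram matrices. There are at most $(m+1)(k+1)$ of them, of order at most $2\binom{n+2k}{n}$. Their collection $u$, with the Frobenius norm, ranges over a product $\Pi$ of positive semidefinite cones. The residual $w=(w_0,\dots,w_k)$ lies in the Euclidean space $E=P_d\times P_{2k}^k$ and has the form
$$w(u)=\rho e_0+Bu,$$
where $B$ is linear and $e_0=(1,0,\dots,0)$ is a unit vector.

The *linearized system of order $k$* is

$$B^\top y\in\Pi,\qquad\langle e_0,y\rangle=1,\qquad y\in E. \tag*{(I)$_k$}$$

Associate with $y$ the functionals $\nu=\langle y_0,\cdot\rangle_d$ and $\nu_j=\langle y_j,\cdot\rangle_{2k}$, $1\le j\le k$. Put $\nu_0(p)=\nu(\theta^kp)$ for $p\in P_{2k}$. Since $\Pi$ is self-dual, (I)$_k$ says that $\nu(1)=1$, that $\nu\ge0$ on $Q_d$, and that

$$\nu(a)+2\nu_{j-1}(b)+\nu_j(c)\ge0\quad\text{for all }\begin{bmatrix}a&b\\ b&c\end{bmatrix}\in Q_{2k}^{(2)},\quad 1\le j\le k. \tag{3}$$

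Every $\xi\in X$ gives a solution $y(\xi)$ of (I)$_k$, defined by $\nu(p)=p(\xi)$ and $\nu_j(p)=\theta(\xi)^{k2^j}p(\xi)$. Its norm satisfies

$$\|y(\xi)\|^2=\Psi_k(\theta(\xi)),\qquad \Psi_k(t):=t^d+\sum_{j=1}^kt^{2k(2^j+1)}. \tag{4}$$

The residual of (I)$_k$ is $z(y)=(-B^\top y)_+$, where the subscript denotes projection onto $\Pi$. We consider the convex problems

$$\inf_{u\in\Pi}\|w(u)\|^2/2,\qquad\qquad \inf_{\langle e_0,y\rangle=1}\|z(y)\|^2/2. \tag{5}$$

Attainment of these infima is not assumed.

**Lemma 1.** *Let $C$ be a convex cone in a Euclidean space, $C^*$ its dual cone, and $a$ a vector. Let $v^*$ be the point of least norm in the closure of $a+C$. Then every sequence minimizing the norm on $a+C$ converges to $v^*$. The set $Y=\{y\in C^*:\langle a,y\rangle=1\}$ is nonempty if and only if $v^*\ne0$. In that case its point of least norm is $v^*/\|v^*\|^2$.*

**Proof.** For all $v$ in the closure of $a+C$ we have $\langle v^*,v-v^*\rangle\ge0$. Thus $\|v-v^*\|^2\le\|v\|^2-\|v^*\|^2$, which proves the first assertion. Taking $v\in v^*+C$ gives $v^*\in C^*$. Taking $v=a$ and $v=2v^*-a$ gives $\langle a,v^*\rangle=\|v^*\|^2$. Hence $v^*/\|v^*\|^2\in Y$ if $v^*\neq0$. Conversely, every $y\in Y$ satisfies $\langle y,v^*\rangle\ge1$, so $v^*\ne0$ and $\|y\|\ge1/\|v^*\|$. □

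**Theorem 1.** *Along all minimizing sequences of problems* (5), *the residuals converge to the same vectors $w^*$ and $z^*$, respectively. Moreover:*

1. *System* (I)$_k$ *is solvable if and only if $w^*\ne0$, and then its normal solution is*
$$y^*=\rho w^*/\|w^*\|^2=w^*/w_0^*(0).$$
2. *System* (II)$_k$ *is solvable if and only if $z^*\ne0$, and then its normal solution is*
$$u^*=\rho z^*/\|z^*\|^2. \tag{6}$$

**Proof.** Apply Lemma 1 with $a=\rho e_0$ and $C=B\Pi$. Then $\rho Y$ is the solution set of (I)$_k$, and $\|w^*\|^2=\rho\langle e_0,w^*\rangle=\rho w_0^*(0)$.

Next, $z(y)$ is the point of least norm in $-B^\top y+\Pi$. The union of these sets over $\langle e_0,y\rangle=1$ is $a+C$, where $a=-B^\top e_0$ and $C=\Pi+B^\top(e_0^\perp)$. For this pair, $Y=\{u\in\Pi:Bu=-e_0\}$. Hence $\rho Y$ is the solution set of (II)$_k$, and Lemma 1 applies again. □

It remains to relate $y^*$ to the normal solutions of (I) itself. The next lemma shows that a bound on $\|y\|$ acts almost like an additional constraint $\theta\le t$.

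**Lemma 2.** *Let $k\ge1$, let $y$ solve* (I)$_k$, *and define $\tau>0$ by $\Psi_k(\tau)=\|y\|^2$. Then $\tau\ge1$, and*

$$\nu_j(1)\ge\nu(\theta)^{k2^j},\qquad 0\le j\le k, \tag{7}$$
$$\nu(\theta)\le\tau+2^{1-k}\tau^2, \tag{8}$$
$$\nu\bigl(p\,(\theta-t)\bigr)\le t\,\tau^k(\tau/t)^K|p|\qquad\text{for all }p\in Q_{2k},\ t>0. \tag{9}$$

**Proof.** We first show that, for $p\in Q_{2k}$, $t>0$, and $0\le j\le k$,

$$t^{-k2^j}\nu_j(p)-\nu(p)\ \ge\ k2^j\bigl(t^{-1}\nu(p\theta)-\nu(p)\bigr). \tag{10}$$

With $\varphi=\theta/t$, the polynomial
$$\varphi^k-1-k(\varphi-1)=(\varphi-1)^2\sum_{l=0}^{k-2}(k-1-l)\varphi^l$$
is a sum of squares of degree at most $2k$. Its product with $p$ lies in $Q_{4k}$, which gives (10) for $j=0$.

For $j\ge1$, apply (3) to $pvv^\top$ with $v=(1,-t^{-k2^{j-1}})^\top$. This yields
$$t^{-k2^j}\nu_j(p)-\nu(p)\ge2\bigl(t^{-k2^{j-1}}\nu_{j-1}(p)-\nu(p)\bigr),$$
and (10) follows by induction.

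Taking $p=1$ and $t=\nu(\theta)\ge1$ gives (7). Therefore
$$\|y\|^2\ge\nu(1)^2+\sum_{j=1}^k\nu_j(1)^2\ge k+1=\Psi_k(1),$$
so $\tau\ge1$. It follows that $\Psi_k(\tau)\le(k+1)\tau^{2K+2k}$ and

$$|\nu_k(p)|\le\sqrt{k+1}\;\tau^{K+k}|p|. \tag{11}$$

Since $\sqrt{k+1}\le2^k$, inequalities (7) and (11) give $\nu(\theta)\le\tau(2\tau)^{2^{-k}}$. Bernoulli's inequality now gives (8). Finally, (9) follows from (10) with $j=k$ and from (11), because $\nu(p)\ge0$ and $\sqrt{k+1}\le K$. □

If $w^*\ne0$, define $\delta_k\ge0$ and $x^{(k)}\in\mathbb R^n$ by

$$\Psi_k(1+\delta_k^2)=\frac{\rho^2}{\|w^*\|^2},\qquad\qquad x^{(k)}=\frac{\nabla w_0^*(0)}{d\;w_0^*(0)}. \tag{12}$$

If $w^*=0$, put $\delta_k=\infty$. The right-hand side of the first equation is $\|y^*\|^2$, so $\delta_k$ exists by Lemma 2 (for $k=0$, because $\|y^*\|\ge1$). The components of $x^{(k)}$ are the numbers $\nu(x_i)$ corresponding to $y^*$.

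The functional $\nu$ need not be nonnegative on products of constraints. The following lemma allows us to use identities containing such products, with a geometrically small loss.

**Lemma 3.** *Let $N,r,s$ be positive integers. Let $f,p_1,\dots,p_N\in P_s$ satisfy*

$$f^{2r}+\sum_{I\in\mathcal I}\ \prod_{i\in I}p_i=0 \tag{13}$$

*for some family $\mathcal I$ of subsets of $\{1,\dots,N\}$. Put*
$$\lambda=\frac1{40\,s\,r\,N^34^N},\qquad\eta=e^{-\lambda k},\qquad M=\eta^{-1/(4N)}.$$
*Then the following holds for all sufficiently large $k$. Suppose that a linear functional $\nu$ on $P_{4k}$ is nonnegative on squares, that $\nu(1)=1$, and that*

$$\nu\bigl(h^2(p_i+\eta)\bigr)\ge-e^{-k^3}|h|^2,\qquad \nu\bigl(h^2(M^2-p_i^2)\bigr)\ge-e^{-k^3}|h|^2 \tag{14}$$

*for all $i$ and all $h$ of degree at most $k/2$. Then $\nu(f^2)\le\eta^{1/(4r)}$.*

**Proof.** Suppose that $\nu(f^2)>\varepsilon:=\eta^{1/(4r)}$. All constants in $O(\cdot)$, and all lower bounds imposed on $k$, will depend only on the data in (13).

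The form $\nu(hh')$ is a semi-inner product on $P_{2k}$. Write $[h]=\nu(h^2)^{1/2}$. Put
$$q_i=p_i+3\eta,\qquad D=\lceil N^24^N\lambda k\rceil,\qquad J=16NDr.$$
We call $f^jq^\alpha$ a *test polynomial* if $0\le j\le J+r$ and $\alpha\in\{0,\dots,D\}^N$. For large $k$, every test polynomial $h$ has degree at most $18sNrD\le k/2$ and satisfies $|h|\le e^{O(k)}$.

*Step 1: bounds for test polynomials.* By the Cauchy–Schwarz inequality, $[f^j]^2\le[f^{j-1}][f^{j+1}]$. Hence $[f^j]\ge\varepsilon^{j/2}$.

Let $h$ be a test polynomial with
$$[h]\ge\eta^{ND}\varepsilon^{(J+r)/2}=e^{-O(k^2)}.$$
For large $k$ we have $e^{-k^3}|h|^2\le\eta[h]^2$. Then (14) implies

$$\nu(h^2q_i)\ge\eta[h]^2,\qquad\eta[h]\le[hq_i]\le2M[h]. \tag{15}$$

Here the lower bound for $[hq_i]$ follows from the first inequality and Cauchy–Schwarz. The upper bound follows from $[hq_i]\le[hp_i]+3\eta[h]$.

Induction on $|\alpha|$ now shows that (15) holds for all test polynomials and that

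$$\eta^{|\alpha|}[f^j]\le[f^jq^\alpha]\le(2M)^{|\alpha|}[f^j]. \tag{16}$$

*Step 2: angles along a line.* Attach the vector $v_\alpha=f^Jq^\alpha$ to each point of the grid $\{0,\dots,D\}^N$. To each edge attach the angle, in the semi-inner product, between the vectors at its ends. By (15), these angles are acute.

Consider a grid line in direction $i$, starting at $h=v_\alpha$ with $\alpha_i=0$. Let $\omega_0,\dots,\omega_{D-1}$ be its angles, and put $\mu_l=\nu(h^2q_i^l)$. By (15) and Cauchy–Schwarz,

$$\eta\le\frac{\mu_{2l+1}}{\mu_{2l}}\le\frac{\mu_{2l+2}}{\mu_{2l+1}}\le\frac{4M^2}{\eta},\qquad 0\le l<D. \tag{17}$$

For $1\le l<D$, put $t=\mu_{2l}/\mu_{2l-1}$ and $h'=hq_i^{l-1}(q_i-t)$. Then $\deg h'\le k/2$ and $|h'|\le e^{O(k)}$. By (14),
$$\mu_{2l+1}-t\mu_{2l}=\nu(h'^2q_i)\ge-e^{-k^3+O(k)}.$$
Dividing by $t\mu_{2l}\ge e^{-O(k^2)}$, we obtain $\mu_{2l-1}\mu_{2l+1}/\mu_{2l}^2\ge1-1/(2D)$ for large $k$. Together with (17), this gives
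$$\prod_{l=0}^{D-1}\cos^2\omega_l=\prod_{l=0}^{D-1}\frac{\mu_{2l+1}^2}{\mu_{2l}\mu_{2l+2}}
=\frac{\mu_1}{\mu_0}\cdot\frac{\mu_{2D-1}}{\mu_{2D}}\prod_{l=1}^{D-1}\frac{\mu_{2l-1}\mu_{2l+1}}{\mu_{2l}^2}\ge\frac{\eta^2}{8M^2}\ge\eta^3 .$$
Since $\cos^2\omega\le e^{-\omega^2}$ on $[0,\pi/2]$, it follows that $\sum_l\omega_l^2\le3\lambda k$.

*Step 3: a cube with small angles.* The grid has $N(D+1)^{N-1}$ lines and $D^N$ unit cubes. Each edge belongs to at most $2^{N-1}$ cubes. Hence, for some cube, the sum of the squared angles on its edges is at most
$$3N4^{N-1}\lambda k/D\le1/N.$$
Let $\alpha$ be its lowest corner, and put $v=v_\alpha$. Any other corner is reached along at most $N$ edges, whose angles sum to at most $1<\pi/2$. The triangle inequality for angles gives

$$\nu\Bigl(v^2\prod_{i\in I}q_i\Bigr)\ge0\qquad\text{for every } I\subset\{1,\dots,N\}. \tag{18}$$

*Step 4: contradiction.* By (15), each number in (18) is at most $(2M)^N[v]^2=2^N\eta^{-1/4}[v]^2$. Expanding $\prod_{i\in I}(q_i-3\eta)$ and using (18) for the leading term, we obtain
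$$\nu\Bigl(v^2\prod_{i\in I}p_i\Bigr)\ge-3\cdot4^N\eta^{3/4}[v]^2.$$
Thus (13) implies

$$[vf^r]^2\le3\cdot8^N\eta^{3/4}[v]^2. \tag{19}$$

On the other hand, the sequence $[f^jq^\alpha]$, $0\le j\le J+r$, is positive and logarithmically convex. By (16) and the inequality $2M\le1/\eta$,
$$\frac{[vf^r]^2}{[v]^2}\ge\left(\frac{[f^Jq^\alpha]}{[q^\alpha]}\right)^{2r/J}\ge\eta^{4NDr/J}\varepsilon^r=\eta^{1/2}.$$
This contradicts (19) for large $k$. □

We shall use two known results.

**(A)** (Krivine [23], Stengle [24].) If a polynomial $f$ vanishes at all real solutions of $h_1\ge0,\dots,h_l\ge0$, then
$$f^{2r}+\sum_{I\subset\{1,\dots,l\}}\sigma_I\prod_{i\in I}h_i=0$$
for some $r\ge1$ and sums of squares $\sigma_I$. Both $r$ and the degrees of the $\sigma_I$ can be bounded in terms of $n$, $l$, and the degrees of $f$ and the $h_i$ [25].

**(B)** (Putinar [9].) Suppose that $Q$ is *Archimedean*, that is, $R-\|x\|^2\in Q$ for some $R$. Then $Q$ contains every polynomial that is positive on $X$. In particular, $-1\in Q$ if $X=\emptyset$.

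**Theorem 2.** *There is a number $\kappa>0$, depending only on $n$, $m$, and $\max_i\deg g_i$, such that the following assertions hold for every system* (I) *and all sufficiently large $k$. The threshold for $k$ may depend on the coefficients.*

1. *If* (I) *is inconsistent, then $\delta_k\ge e^{\kappa k}$. If* (I) *is consistent, then $w^*\ne0$, system* (II)$_k$ *is inconsistent, and*
$$0\le\delta^2-\delta_k^2\le e^{-\kappa k}.$$
2. *If $Q$ is Archimedean or closed under multiplication, then exactly one of the systems* (I) *and* (II)$_k$ *is solvable. When it is* (II)$_k$, *its normal solution is given by* (6).
3. *If* (I) *has a unique normal solution $x^*$, then*
$$\left\|\frac{\nabla w_0^*(0)}{d\;w_0^*(0)}-x^*\right\|\le e^{-\kappa k}.$$

**Proof.** Whenever $w^*\ne0$, let $\nu$ correspond to $y^*$, and put $\tau=1+\delta_k^2$.

An identity supplied by (A) has the form (13), where $p_1,\dots,p_N$ is the list of all the $h_i$ and $\sigma_I$. In the applications below, $N$, $r$, and $s$ are bounded in terms of $n$, $m$, and $\max_i\deg g_i$. Let $\lambda,\eta,M$ be as in Lemma 3. The first inequality in (14) holds automatically for large $k$ if $p_i\in Q$.

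To obtain the second inequality, suppose that a number $t\ge1$ satisfies

$$t\,\tau^k(\tau/t)^K\le e^{-2k^3},\qquad t^s\max\{1,|p_1|^2,\dots,|p_N|^2\}\le M^2. \tag{20}$$

Write $t^s-\theta^s=(t-\theta)\sigma$, where $\sigma=\sum_{l<s}t^{s-1-l}\theta^l$ is a sum of squares and $|\sigma|\le e^{O(k)}$. If $\deg h\le k/2$ and $k$ is large, then $h^2\sigma\in Q_{2k}$. By (1) and (9),
$$\nu\bigl(h^2(M^2-p_i^2)\bigr)\ge|p_i|^2\,\nu\bigl(h^2\sigma\,(t-\theta)\bigr)\ge-e^{-2k^3+O(k)}|h|^2.$$
Thus (20) implies the second inequality in (14) for large $k$.

*The case $X=\emptyset$.* Apply (A) to $f=1$ and $g_1,\dots,g_m$. All the $p_i$ lie in $Q$. If $w^*=0$, then $\delta_k=\infty$. Otherwise, suppose that $\tau\le e^{\lambda k/(4Ns)}$, and take $t=2\tau$. Then
$$t\,\tau^k(\tau/t)^K\le e^{O(k^2)}2^{-K},\qquad t^s\le2^sM.$$
So (20) holds for large $k$, and Lemma 3 gives $1=\nu(f^2)<1$. Therefore $1+\delta_k^2>e^{\lambda k/(4Ns)}$ for all large $k$.

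*The case $X\ne\emptyset$.* Let $\xi$ be a normal solution. Since $y(\xi)$ solves (I)$_k$, Theorem 1 gives $w^*\ne0$, and hence (II)$_k$ is inconsistent. Also $\|y^*\|\le\|y(\xi)\|$, so $\tau\le\theta_*$ by (4). These facts hold for every $k$.

The normal solutions are exactly the solutions of
$$g_1\ge0,\quad\dots,\quad g_m\ge0,\quad\theta_*-\theta\ge0.$$
Let $f\in P_2$ vanish at all of them, and apply (A) to this system. One of the $p_i$ is $\theta_*-\theta$, and the others lie in $Q$.

Take $t=\theta_*+\eta$. Since $\lambda\le1/2$, we have $K\eta\ge1.2^k$, and
$$t\,\tau^k(\tau/t)^K\le(\theta_*+1)\,\theta_*^k\exp\bigl(-K\eta/(2\theta_*)\bigr).$$
Thus (20) holds for large $k$. For $p_i=\theta_*-\theta$ we have $p_i+\eta=t-\theta$, so the first inequality in (14) follows from (9) with $p=h^2$. Lemma 3 now gives

$$|\nu(f)|\le\nu(f^2)^{1/2}\le e^{-\lambda k/(8r)}. \tag{21}$$

For $f=\theta_*-\theta$, inequalities (21) and (8) yield
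$$\delta^2-\delta_k^2=\theta_*-\tau\le e^{-\lambda k/(8r)}+2^{1-k}\theta_*^2.$$
If $x^*$ is the only normal solution, we may also take $f=x_i-x_i^*$. Then (21) bounds $|x_i^{(k)}-x_i^*|$. Assertions 1 and 3 follow on choosing $\kappa$ small enough in terms of the bounds for $N$, $r$, and $s$.

Finally, let $X=\emptyset$, and let $Q$ be as in assertion 2. By (B), or by (A) with $f=1$, we have $-\rho\in Q$. For large $k$, system (II)$_k$ is therefore solved by $a_0=-\rho$ with all other unknowns zero. Formula (6) follows from Theorem 1. □

**Criterion.** *System* (I) *is solvable if and only if the sequence $\delta_k$ is bounded.*

The hypothesis in assertion 2 cannot be omitted. The following example is of a familiar type (cf. [26]). The system
$$x_1\ge0,\qquad x_2\ge0,\qquad -1-x_1x_2\ge0$$
is inconsistent. By (2), a solution of (II)$_k$ would give sums of squares with
$$(\rho+\sigma_0)+\sigma_1x_1+\sigma_2x_2-\sigma_3(1+x_1x_2)=0.$$
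The first summand is nonzero. The lexicographically leading exponents of the nonzero summands are distinct modulo 2, so they cannot cancel. Thus (II)$_k$ is never solvable, although the criterion still detects the inconsistency of (I).

## 3. SYSTEMS OF LINEAR AND CONVEX QUADRATIC INEQUALITIES

Let (I) be the system $Ax\ge b$, and take $k=0$. Writing $y_0=1+\xi^\top x$, we see that (I)$_0$ is the system $A\xi\ge b$, with residual $(0,(b-A\xi)_+)$. The residual of (II)$_0$ is
$$w_0=(\rho+u_0-b^\top u)+(A^\top u)^\top x,\qquad u_0\ge0,\quad u\in\mathbb R^m_+.$$
All cones are now polyhedral, so the infima in (5) are attained. By Theorem 1, exactly one of (I) and (II)$_0$ is solvable.

The variable $u_0$ vanishes in the normal solution (6). It also vanishes at every minimizer with $w^*\ne0$, since $w_0^*(0)>0$. Thus (6) and (12) become
$$\frac{\rho\,(b-A\hat\xi)_+}{\|(b-A\hat\xi)_+\|^2}\qquad\text{and}\qquad x^{(0)}=\frac{A^\top\hat u}{\rho-b^\top\hat u},$$
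where $\hat\xi$ and $\hat u$ minimize the respective residuals. These are formulas (45) and (46) of [1], with sign constraints counted among the inequalities. The variant of (45) that keeps $\xi$ in a cone $\Pi_x$ of sign constraints is Lemma 1 with $a=b$ and $C=\mathbb R^m_+-A\Pi_x$.

Exactness persists at higher orders and for some nonlinear systems.

**Theorem 3.** *Let $x^*$ be a normal solution of* (I), *and suppose that $x^{*\top}(x-x^*)\in Q_{\max\{1,2k\}}$. Then $\delta_k=\delta$ and $x^{(k)}=x^*$. The hypothesis holds for all $k\ge0$ if the system is linear. It holds for all $k\ge1$ if the $g_i$ are concave of degree at most two and Lagrange multipliers exist at $x^*$ for the problem of minimizing $\|x\|^2/2$ on $X$.*

**Proof.** It suffices to show that $\langle y(x^*),y\rangle\ge\|y(x^*)\|^2$ for every solution $y$ of (I)$_k$, since then $y^*=y(x^*)$. Put $\ell=1+x^{*\top}x$, so that $\ell-\theta_*=x^{*\top}(x-x^*)$. For $k=0$, the required inequality is $\nu(\ell)\ge\theta_*$, which holds by hypothesis.

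Let $k\ge1$ and $l\in\{2k,4k\}$. The expression $\ell^l-\theta_*^l-l\theta_*^{l-1}(\ell-\theta_*)$ is a nonnegative univariate polynomial in $\ell$, hence a sum of squares. Therefore $\ell^l-\theta_*^l\in Q_l$. Moreover,
$$\theta-\theta_*=\|x-x^*\|^2+2(\ell-\theta_*),$$
so $\nu(\theta)\ge\theta_*$. By (3), the functionals $\nu_1,\dots,\nu_k$ are nonnegative on $Q_{2k}$. Using (7), we obtain
$$\langle y(x^*),y\rangle=\nu(\ell^{4k})+\sum_{j=1}^k\theta_*^{k2^j}\nu_j(\ell^{2k})\ge\theta_*^{4k}+\sum_{j=1}^k\theta_*^{k2^j+2k}\nu_j(1)\ge\Psi_k(\theta_*),$$
as required.

Now let $x^*=\sum\mu_i\nabla g_i(x^*)$, where $\mu_i\ge0$ and $\mu_ig_i(x^*)=0$. The polynomial $x^{*\top}(x-x^*)-\sum\mu_ig_i$ and its gradient vanish at $x^*$. In the linear case, where multipliers always exist, this polynomial is zero. In the concave quadratic case it is convex of degree at most two, hence a sum of squares. □

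## 4. SYSTEMS CLOSED UNDER MULTIPLICATION

The cone $Q$ is closed under multiplication if (I) consists of any number of equations and at most one inequality. Indeed, every polynomial is a difference of two squares, so $Q$ contains the ideal generated by the equations. Any system acquires this property when the products of distinct inequalities are appended to it. For this class the worst-case order of the error can be found exactly.

**Theorem 4.** *If* (I) *is consistent and $Q$ is closed under multiplication, then $\delta^2-\delta_k^2=O(2^{-k})$. There is a single inequality in two variables for which $\delta^2-\delta_k^2\ge2^{-k}$ for all large $k$.*

**Proof.** Let $\nu$ correspond to $y^*$, and put $f=\theta_*-\theta$ and $\Delta=\delta^2-\delta_k^2$. By (A), $f^{2r}+q+pf=0$ for some $p,q\in Q$. Let $k$ be so large that $p,q\in Q_{2k}$ and $k\ge r$.

If $\Delta\ge(2\theta_*^2+1)2^{-k}$, then $\nu(f)\ge2^{-k}$ by (8). The Cauchy–Schwarz inequality and (9) with $t=\theta_*$ give
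$$2^{-2rk}\le\nu(f^{2r})\le\nu\bigl(p\,(\theta-\theta_*)\bigr)\le|p|\,\theta_*^{k+1}e^{-K\Delta/\theta_*}.$$
Hence $K\Delta=O(k)$, which proves the upper bound.

For the lower bound, consider the inequality
$$g(x)=(x_1-1)\bigl(x_2^2+(x_1-1)^{2l}\bigr)\ge0,$$
where the absolute constant $l$ is chosen below. Here $X=\{x_1\ge1\}$ and $\theta_*=2$.

Let $k$ be large. Put $\varepsilon=2^{-k}$, $\zeta=e^{-7k}$, and $\xi=(1-\varepsilon,0)$. Let $\mu$ be the uniform probability measure on the square
$$G=[1+\varepsilon,1+2\varepsilon]\times[\varepsilon,2\varepsilon].$$
Then $g(\xi)=-\varepsilon^{2l+1}$, while $g\ge\varepsilon^3$ and $2\le\theta\le2+6\varepsilon$ on $G$.

Translating and scaling $G$ to $[-1,1]^2$ sends $\xi$ to $(-5,-3)$. Expansion in products of Legendre polynomials therefore gives
$$q(\xi)^2\le C_0^k\int q^2\,d\mu,\qquad q\in P_{2k},$$
with an absolute constant $C_0$. Fix $l$ so that $2^{2l-3}\ge2C_0e^7$. Then

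$$|g(\xi)|\,q(\xi)^2\le\frac{\zeta\varepsilon}{2}\int gq^2\,d\mu,\qquad q\in P_{2k}. \tag{22}$$

Put $\alpha_j=\theta(\xi)^{k2^j}$. Let $\beta_0$ be the function $\theta^k$, and for $j\ge1$ let $\beta_j$ be the constant $(1+\varepsilon)^{2^j-1}(2+6\varepsilon)^{k2^j}$. Define
$$\nu(p)=p(\xi)+\zeta\int p\,d\mu,\qquad\nu_j(p)=\alpha_jp(\xi)+\zeta\int\beta_jp\,d\mu,\quad 0\le j\le k.$$
Then $\nu_0(p)=\nu(\theta^kp)$, and $\nu\ge0$ on $Q_{4k}$ by (22).

On $G$ we have $\beta_j\ge(1+\varepsilon)\beta_{j-1}^2$ and $0\le\alpha_{j-1}\le\beta_{j-1}$. Hence, for any polynomials $q_1,q_2$,
$$q_1^2+2\beta_{j-1}q_1q_2+\beta_jq_2^2\ge(q_1+\beta_{j-1}q_2)^2+\varepsilon\beta_{j-1}^2q_2^2\ge\frac\varepsilon2(q_1+\alpha_{j-1}q_2)^2$$
on $G$. Since $\alpha_j=\alpha_{j-1}^2$, this proves (3) for the matrices $vv^\top$, where $v=(q_1,q_2)^\top$. Together with (22) for $q=q_1+\alpha_{j-1}q_2$, it proves (3) for the matrices $gvv^\top$. After division by $\nu(1)=1+\zeta$, we obtain a solution of (I)$_k$.

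In each of the functionals $\nu,\nu_1,\dots,\nu_k$, the ratio of the norm of the integral part to the norm of the point part is at most
$$\zeta\,(1+\varepsilon)^{2^k}\left(\frac{2+6\varepsilon}{\theta(\xi)}\right)^{K+k}\le\zeta e\,(1+6\varepsilon)^{K+k}\le1.$$
The point parts together have squared norm $\Psi_k(\theta(\xi))$. Thus, with $\tau=1+\delta_k^2$,
$$\tau^{2K+2k}\le\Psi_k(\tau)\le4\Psi_k(\theta(\xi))\le4(k+1)\,\theta(\xi)^{2K+2k}.$$
Since $\theta(\xi)=2-2\varepsilon+\varepsilon^2$ and $K=k/\varepsilon$, it follows that
$$\tau\le2-2\varepsilon+O\!\left(\frac{\varepsilon\log k}{k}\right)\le2-\varepsilon$$
for large $k$. □

In particular, no faster than geometric convergence of $\delta_k$ can be asserted in Theorem 2.

## 5. PROJECTION AND GLOBAL MINIMIZATION PROBLEMS

After a translation of the origin, Theorem 2 gives the distance from any point $\bar x$ to a nonempty set $X$. It also gives the projection of $\bar x$ onto $X$ whenever that projection is unique. This is so for all $\bar x$ if $X$ is convex, however it is described by polynomials. For an arbitrary $X$ it is so for almost all $\bar x$. Indeed, the concave function $\operatorname{dist}(\bar x,X)^2-\|\bar x\|^2$ is differentiable almost everywhere, and where the gradient exists, it equals $-2\xi$ for every projection $\xi$.

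Uniqueness cannot be dropped from assertion 3. For the equation $x^2=1$, the vector $y^*$ is invariant under $x\mapsto-x$, so $x^{(k)}=0$ for all $k$.

Now consider the minimization of a polynomial $F$ on $X$. Append to (I) a variable $x_{n+1}$ and the constraints

$$x_{n+1}\ge0,\qquad\|x\|^2+x_{n+1}^2=R+F(x), \tag{23}$$

where $x$ still denotes the first $n$ variables.

**Theorem 5.** *Suppose that $F$ attains its minimum $F_*$ on $X$ at a point $x^*$, and let $R\ge\|x^*\|^2-F_*$. Compute $\delta_k$ and $x^{(k)}$ for the system* (I), (23). *There is $\kappa>0$, depending only on $n$, $m$, and the degrees of $F$ and the $g_i$, such that*
$$0\le F_*-(\delta_k^2-R)\le e^{-\kappa k}$$
*for all large $k$. If $x^*$ is the only minimizer, then for all large $k$ the vector of the first $n$ components of $x^{(k)}$ is within $e^{-\kappa k}$ of $x^*$.*

**Proof.** Every solution of the extended system has squared norm $R+F(x)\ge R+F_*$. By the choice of $R$, the point $x^*$ extends to a solution, so this bound is attained. The value of $x_{n+1}$ is determined by $x$. Hence uniqueness of the minimizer implies uniqueness of the normal solution. It remains to apply Theorem 2. □

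If $X$ is nonempty and compact, any upper bound for $\|x\|^2-F$ on $X$ can serve as $R$. For a fixed problem, accuracy $\varepsilon$ is reached at order $k=O(\log(1/\varepsilon))$, by one residual minimization in $O(\log^{2n+3}(1/\varepsilon))$ unknowns. This applies in particular to the example of [13], on which Lasserre's hierarchy needs degree of order $\varepsilon^{-1/2}\log^2(1/\varepsilon)$.

## REFERENCES

1. Golikov, A.I. and Evtushenko, Yu.G., Theorems of the Alternative and Their Applications in Numerical Methods, *Comput. Math. Math. Phys.*, 2003, vol. 43, no. 3, pp. 338–358.
2. Lawson, C.L. and Hanson, R.J., *Solving Least Squares Problems*, Englewood Cliffs: Prentice-Hall, 1974.
3. Dax, A., The Relationship between Theorems of the Alternative, Least Norm Problems, Steepest Descent Directions, and Degeneracy: A Review, *Ann. Oper. Res.*, 1993, vol. 46, pp. 11–60.
4. Ramana, M.V., An Exact Duality Theory for Semidefinite Programming and Its Complexity Implications, *Math. Program.*, 1997, vol. 77, pp. 129–162.
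5. Liu, M. and Pataki, G., Exact Duals and Short Certificates of Infeasibility and Weak Infeasibility in Conic Linear Programming, *Math. Program.*, 2018, vol. 167, pp. 435–480.
6. Hu, H., An Exact Dual for Second-Order Cone Programming Using Only Lorentz-Cone Constraints, arXiv:2609.06757, 2026.
7. Pouchol, C., Trélat, E., and Zhang, C., Generalisation of Farkas' Lemma beyond Closedness: A Constructive Approach via Fenchel–Rockafellar Duality, arXiv:2603.11859, 2026.
8. Lasserre, J.B., Global Optimization with Polynomials and the Problem of Moments, *SIAM J. Optim.*, 2001, vol. 11, pp. 796–817.
9. Putinar, M., Positive Polynomials on Compact Semi-Algebraic Sets, *Indiana Univ. Math. J.*, 1993, vol. 42, pp. 969–984.
10. Schweighofer, M., Optimization of Polynomials on Compact Semialgebraic Sets, *SIAM J. Optim.*, 2005, vol. 15, pp. 805–825.
11. Nie, J., Optimality Conditions and Finite Convergence of Lasserre's Hierarchy, *Math. Program.*, 2014, vol. 146, pp. 97–121.
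12. Heijmans-Kuryatnikova, O., Vera, J.C., and Zuluaga, L.F., Degree Bounds for Positivstellensätze of General Semialgebraic Sets, arXiv:2605.15821, 2026.
13. Zhao, Y. and Gan, T., Sharp Degree Bounds for Putinar Certificates in Terms of the Positivity Margin via Analytic Sums of Squares, arXiv:2610.26976, 2026.
14. Taveira Blomenhofer, A., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., and Vera, J., Optimal Degree Bounds for Sum-of-Squares Representations, arXiv:2610.24638, 2026.
15. Mai, N.H.A. and Magron, V., On the Complexity of Putinar–Vasilescu's Positivstellensatz, arXiv:2104.11606, 2021.
16. Parrilo, P.A. and Sturmfels, B., Minimizing Polynomial Functions, arXiv:math/0103170, 2001.
17. Moreau, J.J., Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, *C. R. Acad. Sci. Paris*, 1962, vol. 255, pp. 238–240.
18. Berr, R. and Wörmann, T., Positive Polynomials on Compact Sets, *Manuscripta Math.*, 2001, vol. 104, pp. 135–143.
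19. Lasserre, J.B. and Netzer, T., SOS Approximations of Nonnegative Polynomials via Simple High Degree Perturbations, *Math. Z.*, 2007, vol. 256, pp. 99–112.
20. Ben-Tal, A. and Nemirovski, A., *Lectures on Modern Convex Optimization*, Philadelphia: SIAM, 2001.
21. Fawzi, H. and Saunderson, J., Lieb's Concavity Theorem, Matrix Geometric Means, and Semidefinite Optimization, *Linear Algebra Appl.*, 2017, vol. 513, pp. 240–263.
22. Barak, B., Kothari, P.K., and Steurer, D., Quantum Entanglement, Sum of Squares, and the Log Rank Conjecture, *Proc. 49th ACM Symp. on Theory of Computing*, 2017, pp. 975–988.
23. Krivine, J.-L., Anneaux préordonnés, *J. Analyse Math.*, 1964, vol. 12, pp. 307–326.
24. Stengle, G., A Nullstellensatz and a Positivstellensatz in Semialgebraic Geometry, *Math. Ann.*, 1974, vol. 207, pp. 87–97.
25. Lombardi, H., Perrucci, D., and Roy, M.-F., An Elementary Recursive Bound for Effective Positivstellensatz and Hilbert's 17th Problem, *Mem. Amer. Math. Soc.*, 2020, vol. 263, no. 1277.
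26. Jacobi, T. and Prestel, A., Distinguished Representations of Strictly Positive Polynomials, *J. Reine Angew. Math.*, 2001, vol. 532, pp. 223–235.
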